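# Exponential Lower Bounds for Entropic Bundle and Level Algorithms with Full Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Bundle methods that keep all their cuts are observed to reach accuracy $\varepsilon$ in about $d\log(1/\varepsilon)$ iterations in dimension $d$. We show that their worst case is far larger. For $d\ge2$ and $\varepsilon\le2^{-82d}$ we construct a Lipschitz convex function, with a subgradient oracle, on which the Euclidean method over $R^d$ or a cube needs more than $\lfloor\log_2(1/\varepsilon)/(41d)\rfloor^{d-1}$ iterations. This holds for every choice of step sizes and every choice of centres among the earlier trial points. In particular, the level method is not polynomial in $d$ and $\log(1/\varepsilon)$.

A bound with the same exponent $d-1$ holds for entropic distances whose kernels have bounded condition number near the starting point, provided no centre is worse than that point. For the usual separable kernels, including the Shannon entropy, this proviso is not needed. Conversely, on a compact set, variable quadratic kernels of condition number $O(\varepsilon^{-2})$ allow $O(d\log^2(1/\varepsilon))$ iterations.

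**Key words:** nonsmooth optimization, bundle method, level method, entropic distance, lower complexity bound.

**2020 Mathematics Subject Classification:** 90C25 · 90C60 · 65K05 · 49J52

## 1. INTRODUCTION

We study the convex problem

$$(P):\quad \min\{F(x),\ x\in X\},$$

where $X\subset R^d$ is closed and convex, and $F:R^d\to R$ is known through its values and subgradients. Kelley's method [8] minimizes the maximum of the cuts collected so far. Examples going back to Nemirovski show that it can need exponentially many iterations [6, Ch. XV], [16, §3.3]. Bundle methods stabilize it around a centre, by a proximal term [2], a trust region or a level constraint [12]. Kiwiel [9] and Kabbadj [7] replace the quadratic term by an entropic (Bregman) distance

$$D_h(y,x):=h(y)-h(x)-\langle\nabla h(x),y-x\rangle .$$

The classical guarantees for these methods are powers of $1/\varepsilon$, independent of the dimension [4, 10, 12]. Linear rates are known under further structure, such as piecewise smoothness [13]. Practice suggests much more. Experiments with the level method of Lemaréchal, Nemirovskii and Nesterov [12] led to an empirical law: relative accuracy $\varepsilon$ is reached in about $d\ln(1/\varepsilon)$ iterations (see [14] and [1]). This is the optimal order, attained by the centre of gravity method of Levin and Newman (see [15]).

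The lower bounds in [15, 18] that are powers of $1/\varepsilon$ do not contradict the law, because their dimension is also a power of $1/\varepsilon$. The exponential examples for Kelley's method and for Wolfe's method [3] concern fixed algorithms, with no centre or step size to adjust. We therefore ask: *can some choice of kernel, centres and step sizes make the bundle method polynomial in $d$ and $\log(1/\varepsilon)$?*

The answer is negative in three settings, made precise in Section 2. For all integers $d,B\ge2$, Theorem 3.6 gives one function on which every run needs more than $B^{d-1}$ iterations to reach accuracy

- $\varepsilon=2^{-41dB}$, for the Euclidean kernel on $R^d$ or a cube, with any earlier trial points as centres;
- $\varepsilon=(4\kappa)^{-d}2^{-54d^2B}$, for separable kernels satisfying a conditioning hypothesis with constant $\kappa$, with any earlier trial points as centres;
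- the same $\varepsilon$, for arbitrary kernels of condition number at most $\kappa$ near the starting point, with centres no worse than that point.

The rule that selects centres, steps and kernels may be random, and may even know $F$. In Section 4 we deduce that the empirical law of the level method fails in the worst case, which to our knowledge had not been shown. We also prove that the restriction on the condition number cannot be dropped.

The hard function behaves like a counter in base $B$. The oracle gives a useful cut for one digit only when all lower digits are nearly zero, and progress in that digit spoils the cuts found for the lower ones. Forcing an algorithm to count, on a strongly rescaled instance, is an idea of Klee and Minty [11]. The work here is to show that no choice of the stabilization can skip the count.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean product and norm. We also use:

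1. $\|\cdot\|_1$ for the $\ell_1$ norm, and $\mathbf 1=(1,\dots,1)$;
2. $t_+=\max(t,0)$ and $t_-=\max(-t,0)$;
3. $u_{<i}$ and $u_{>i}$ for the blocks of coordinates of $u$ before and after the $i$-th.

Inequalities between vectors are coordinatewise.

## 2. PRELIMINARIES

This section describes the class of algorithms covered by the lower bound.

**Definition 2.1.** A *kernel* is a proper closed convex function $h$ on $R^d$ that is strictly convex on its domain. The distance $D_h(\cdot,x)$ is defined whenever $h$ is differentiable at $x$.

At a point $y^m$ the oracle returns $F(y^m)$ and some $g^m\in\partial F(y^m)$. The affine function $F(y^m)+\langle g^m,\cdot-y^m\rangle$ is the *cut* at $y^m$.

**Algorithm 1: General Entropic Bundle scheme (GEB)**

1. Input: $y^0\in X$.
2. For $k=1,2,\dots$, choose a set $J_k$ with $0\in J_k\subset\{0,\dots,k-1\}$. Let $\varphi^k$ be the maximum of the cuts at $y^m$, $m\in J_k$.
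3. Choose a centre $x^k\in\{y^0,\dots,y^{k-1}\}$, a kernel $h_k$ differentiable at $x^k$, and $\lambda_k\in[0,+\infty]$.
4. Call the oracle at a trial point
$$y^k\in\arg\min\{\varphi^k(y)+\lambda_k^{-1}D_{h_k}(y,x^k),\ y\in X\}.$$

For $\lambda_k=0$ we set $y^k=x^k$. For $\lambda_k=+\infty$, $y^k$ is any minimizer of $\varphi^k$ on $X$. Only choices for which $y^k$ exists are allowed. *Full memory* means $J_k=\{0,\dots,k-1\}$.

Fix $\rho>0$ and $\kappa\ge1$. We consider runs that satisfy **one** of the following hypotheses for all $k$. The numbers $\mu_k>0$ are arbitrary.

$H_1$: $h_k=\frac12\|\cdot\|^2$, and $X=R^d$ or $X=y^0+[-\rho,\rho]^d$. In this case we put $\kappa=1$.

$H_2$: $X$ is a product of closed intervals $X_j$ with
$$[y_j^0-\rho,\,y_j^0+\rho]\subset X_j\subset[y_j^0-\kappa\rho,\,+\infty),$$
and $h_k(x)=\sum_jh_{k,j}(x_j)$. Each $h_{k,j}$ is $\mu_k$-strongly convex on $X_j\cap(-\infty,y_j^0]$ and has a $\kappa\mu_k$-Lipschitz derivative on $[y_j^0-\rho,y_j^0]$.

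$H_3$: $X$ contains the ball of centre $y^0$ and radius $\rho$. On this ball $h_k$ is $\mu_k$-strongly convex and has a $\kappa\mu_k$-Lipschitz gradient. Moreover $F(x^k)\le F(y^0)$.

A cut of $\varphi^k$ is *active* if it equals $\varphi^k$ at $y^k$.

**Lemma 2.2.** We have $\varphi^k(y^k)\le F(x^k)$. If $\lambda_k>0$, there is a convex combination $g$ of the slopes of the active cuts such that $y^k$ minimizes $\langle g,\cdot\rangle+\lambda_k^{-1}D_{h_k}(\cdot,x^k)$ on $X$.

*Proof.* Comparing $y^k$ with $x^k$ gives $\varphi^k(y^k)\le\varphi^k(x^k)\le F(x^k)$. The second assertion is the sum rule for subdifferentials, which applies because $\varphi^k$ is a finite maximum of affine functions. □

**Example 2.3.** The two non-Euclidean kernels of [7] satisfy $H_2$ with $\rho=\frac12$, $\kappa=2$ and $\mu_k=1$:

- $\sum_j(x_j\log x_j-x_j)$ on $X=R^d_+$, with $y^0=\mathbf 1$;
- $-\sum_j\sqrt{1-x_j^2}$ on $X=[-1,1]^d$, with $y^0=0$.

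**Example 2.4.** Let $y^0\in\operatorname{int}X$, and let $h$ be any kernel of class $C^2$ near $y^0$ with $\nabla^2h(y^0)$ positive definite. Then the conditions of $H_3$ on $X$ and on $h_k=h$ hold for some $\rho$ and $\kappa$.

## 3. MAIN RESULTS

We first build the hard function in an auxiliary variable $z$, and then rescale it. Fix integers $d,B\ge2$ and put

$$T=6B,\quad N=T+1,\quad M=6TB^2,\quad c=(2M)^d,\quad G=2^{18dB},$$

$$c_{i,n}=c\,2^{(d-i)N+n}\qquad(1\le i\le d,\ 1\le n\le N).$$

Since $3M\le2^{5B}$ and $N\le7B$, we have

$$M^d\le2^{5dB},\qquad 2c\le c_{i,n}\le c_{1,N}\le2^{12dB},\qquad B^{d-1}\le G.\tag{1}$$

Let $\pi(t)$ be the projection of $t\in R$ on $[-T,T]$. Define $P:R\to R$ by

$$P(0)=0,\qquad P'(t)=\frac12+\frac{\pi(t)}{6T}\in\Big[\frac13,\frac23\Big].$$

For $z\in R^d$ set

$$v_d(z)=-z_d,\qquad v_i(z)=M\big(z_{i+1}+P(v_{i+1}(z))\big)-z_i\quad(i<d).\tag{2}$$

As $P$ is convex and increasing, each $v_i$ is convex and of class $C^1$. The map $z\mapsto(v_1(z),\dots,v_d(z))$ is a triangular bijection of $R^d$.

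**Lemma 3.1.**

(i) Every gradient $a=\nabla v_i(z)$ satisfies $a_j=0$ for $j<i$, $a_i=-1$, and $0<a_j\le M^{j-i}$ for $j>i$. Moreover $|a_{j+1}|\le2M|a_j|$ for $i\le j<d$, and $\|a\|_1\le M^d$.

(ii) For $z,z'\in R^d$ put $\Delta_j=|\pi(v_j(z))-\pi(v_j(z'))|$. Then

$$v_i(z)\ge v_i(z')+\langle\nabla v_i(z'),z-z'\rangle+\sum_{j>i}B^{j-i}\Delta_j-1.\tag{3}$$

*Proof.* (i) Put $p_l=P'(v_l(z))$. Differentiating (2) gives

$$a_j=M^{j-i}\,p_{i+1}\cdots p_{j-1}\,(1-p_j)\qquad(j>i).$$

All the assertions follow from $p_l\in[\frac13,\frac23]$.

(ii) Integration of $P'$ gives

$$P(t)-P(t')-P'(t')(t-t')\ge\frac{(\pi(t)-\pi(t'))^2}{12T}.$$

Let $E_i=v_i(z)-v_i(z')-\langle\nabla v_i(z'),z-z'\rangle\ge0$. Then $E_d=0$ and, by (2),

$$E_i\ge\frac{M\Delta_{i+1}^2}{12T}+M\,P'(v_{i+1}(z'))\,E_{i+1}\ge\frac M3\Big(\frac{\Delta_{i+1}^2}{4T}+E_{i+1}\Big).$$

Since $M/3=2TB^2$, this yields

$$E_i\ge\sum_{m=1}^{d-i}\frac{2^m}{4}\big(B^m\Delta_{i+m}\big)^2\ge\sum_{m=1}^{d-i}\big(B^m\Delta_{i+m}-2^{-m}\big),$$

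and (3) follows. □

Define the *pieces*

$$\Phi_0(z)=\sum_jz_j,\qquad\Phi_{i,n}(z)=\Phi_0(z)+c_{i,n}\,(v_i(z)-n)\quad(1\le i\le d,\ 1\le n\le N),$$

and let $\Phi$ be their maximum. By (1), the gradient of every piece has $\ell_1$ norm at most $G$. Define the points $z^*$ and $z^0$ by

$$v_i(z^*)=1\ \ (i\le d),\qquad v_i(z^0)=0\ \ (i<d),\qquad v_d(z^0)=-T.$$

Then $\Phi(z^*)=\Phi_0(z^*)$, and $\Phi_0$ is the only piece that attains the maximum at $z^0$.

**Lemma 3.2.**

(i) For every $z$,
$$\Phi(z)-\Phi(z^*)\ge\|z-z^*\|_1+c\max_i(v_i(z)-1)_+.$$

(ii) $\Phi(z^0)-\Phi(z^*)\le G/2$.

(iii) If $\Phi(z)=\Phi_{i,n}(z)$ with $n<N$, then
$$v_i(z)\le n+2,\qquad v_l(z)\le2\ \ (l<i),\qquad\Phi(z)\le\Phi_0(z)+G/2.$$

*Proof.* By descending induction on $i$, numbers satisfying $0\le b_i\le t+\sum_{j>i}M^{j-i}b_j$ obey $b_i\le t(2M)^{d-i}$. Hence

$$\sum_ib_i\le ct/2.\tag{4}$$

(i) Put $t=\max_i(v_i(z)-1)_+$ and $u=z-z^*$. By convexity, $\langle\nabla v_i(z^*),u\rangle\le t$. By Lemma 3.1(i), (4) then applies to $b_i=(u_i)_-$. Thus

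$$\|u\|_1=\Phi_0(z)-\Phi_0(z^*)+2\sum_i(u_i)_-\le\Phi_0(z)-\Phi(z^*)+ct.$$

On the other hand $\Phi(z)\ge\Phi_0(z)+2ct$, because $c_{i,1}\ge2c$. These two inequalities give (i).

(ii) We have $|v_i(z^0)-v_i(z^*)|\le N$ for all $i$. By the mean value theorem, (4) applies to $b_i=|z_i^0-z_i^*|$ with $t=N$. So $\Phi_0(z^0)-\Phi_0(z^*)\le cN/2\le G/2$.

(iii) The inequality $\Phi_{i,n+1}(z)\le\Phi_{i,n}(z)$ reads $2(v_i(z)-n-1)\le v_i(z)-n$, that is, $v_i(z)\le n+2$. Hence

$$\Phi(z)-\Phi_0(z)\le2c_{i,n}\le c_{i,N}\le G/2.$$

For $l<i$ it follows that $c_{l,1}(v_l(z)-1)\le c_{i,N}\le c_{l,1}$, so $v_l(z)\le2$. □

We now rescale. Let $Q=3M$ under $H_1$, and $Q=4\kappa G^3$ under $H_2$ or $H_3$. In all cases $Q\ge3\kappa M$. Put

$$w_j=\frac{\rho}{4G}\,Q^{j-d},\qquad\sigma=\frac{w_1}{G},\qquad z(x)_j=z_j^0+\frac{x_j-y_j^0}{w_j},$$

$$F(x)=\sigma\,\Phi(z(x)).\tag{5}$$

The function $F$ is convex and 1-Lipschitz. By Lemma 3.2(i) and (ii), it has a unique minimizer, within distance $\rho/2$ of $y^0$ and therefore in $X$. **The oracle selects any one piece that attains the maximum** and returns the corresponding gradient.

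Consider a run of (GEB) on $F$ and write $z^k=z(y^k)$. In the variable $z$, the cut at $y^0$ is $\sigma\Phi_0$. Since $0\in J_k$,

$$\sigma\Phi_0(z^k)\le\varphi^k(y^k).\tag{6}$$

A *gate of type $i$* is an affine function

$$A(z)=v_i(z^m)+\langle\nabla v_i(z^m),z-z^m\rangle-n,$$

where either the oracle selected $\Phi_{i,n}$ at $y^m$, or $i<d$ and $(m,n)=(0,0)$. We call $(m,n)$ its *label*. The gate with label $(0,0)$ is the *initial gate*; it vanishes at $z^0$.

If the oracle selects $\Phi_{i,n}$ at $y^m$, the cut is $\sigma(\Phi_0+c_{i,n}A)$, and we say that it has type $i$. For each $i$ and each step with $\lambda_k>0$, there are two cases.

**(a)** A cut of type $i$ is active. By (6), its gate satisfies $A(z^k)\ge0$.

**(b)** No cut of type $i$ is active. Then the vector $g$ of Lemma 2.2 has the form

$$g_j=\sigma s_j/w_j,\qquad s_i\ge1,\qquad\|s\|_1\le G.\tag{7}$$

Indeed, $s$ is the sum of $\mathbf 1$ and a nonnegative combination of gradients of functions $v_l$ with $l\ne i$, and the $i$-th coordinates of these gradients are nonnegative.

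Under $H_1$ or $H_2$ we call every index $k$ *regular*. Under $H_3$ we call $k$ regular if $\Phi(z^k)\le\Phi(z^*)+G$.

**Lemma 3.3.**

(i) Under $H_1$ or $H_2$, $y^k\le y^0$ for all $k$.

(ii) The index $0$ and the index of every centre are regular. If a gate has label $(m,n)$ with $n<N$, then $m$ is regular.

*Proof.* (i) We use induction on $k$ and, for fixed $k$, descending induction on the coordinate $i$. We may assume $\lambda_k>0$.

In case (a), convexity gives $v_i(z^k)>0\ge v_i(z^0)$. By Lemma 3.1(i), $v_i(z)+z_i$ is a nondecreasing function of $z_{>i}$ alone. Since $z^k_{>i}\le z^0_{>i}$, we get $z_i^k<z_i^0$.

In case (b), the problem of Lemma 2.2 is separable and $g_i>0$. Hence $y_i^k\le x_i^k\le y_i^0$.

(ii) Only $H_3$ needs a proof. The first assertion follows from $F(x^k)\le F(y^0)$ and Lemma 3.2(ii). For $m\ge1$, (6) and Lemma 2.2 give $\Phi_0(z^m)\le\Phi(z^0)$. Lemma 3.2(ii) and (iii) then give $\Phi(z^m)\le\Phi(z^*)+G$. □

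The next proposition says that the stabilizing term cannot carry a trial point beyond all the known gates of a given type.

**Proposition 3.4.** (Invariance) Let $k$ be regular and $i<d$. There is a gate $A$ of type $i$, with a label $(m,n)$ such that $m=0$ or $m<k$, for which

$$A(z^k)\ge-k/G.$$

*Proof.* We use induction on $k$. For $k=0$ take the initial gate. Let $k\ge1$, and write $x=x^k$, $y=y^k$, $\lambda=\lambda_k$, $\mu=\mu_k$ and $\zeta=z(y)-z(x)$.

The centre has a regular index smaller than $k$, so the induction hypothesis gives a gate for it. If $\lambda=0$, this gate serves for $y$. In case (a), the gate of the active cut serves. Assume therefore that $\lambda>0$ and that case (b) holds.

Suppose first that $H_2$ holds, or that $H_1$ holds with $X$ a cube, and that $y_i\le y_i^0-\rho$. Since $y_j\ge y_j^0-\kappa\rho$ for all $j$, the initial gate satisfies

$$A(z^k)\ge\frac{\rho}{w_i}\Big(1-\kappa\sum_{l\ge1}(M/Q)^l\Big)\ge0,$$

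and we are done. In all remaining situations we show that every gradient $a$ of $v_i$ satisfies

$$\langle a,\zeta\rangle\ge-1/G.\tag{8}$$

The gate of the centre then serves for $y$.

*Under $H_1$.* We have $g_i>0$, and $y$ is not on a lower face of $X$ in coordinate $i$. Hence $\lambda<+\infty$, and $y$ is the projection of $x-\lambda g$ on $X$. By Lemma 3.3(i), $y$ lies on no upper face. Thus

$$\zeta_j\ge-\lambda\sigma s_j/w_j^2\quad\text{for all }j,\qquad\text{with equality for }j=i.$$

As $a_j\ge0$ for $j\ne i$, it suffices to prove that $\sum_ja_js_j/w_j^2\le0$.

Let $b$ be either $\mathbf 1$ or a gradient of $v_l$ with $l\neq i$. By Lemma 3.1(i), the first nonzero term of $\sum_ja_jb_j/w_j^2$ is negative. Its index is $i$ if $b=\mathbf 1$, and $\max(i,l)$ otherwise. In absolute value, each later term is at most $(2M/Q)^2=4/9$ times the preceding one. So the sum is negative. Since $s$ is a nonnegative combination of such vectors $b$, we obtain $\langle a,\zeta\rangle\ge0$.

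*Under $H_2$.* Here $y_i^0-\rho<y_i\le x_i\le y_i^0$. Hence $\lambda<+\infty$ and $h_{k,i}'(x_i)-h_{k,i}'(y_i)=\lambda g_i$. This gives

$$-\zeta_i\ge\frac{\lambda\sigma}{\kappa\mu w_i^2}.$$

If $j>i$ and $y_j<x_j$, comparison of $y_j$ with $x_j$ gives $\frac\mu2(x_j-y_j)^2\le\lambda g_j(x_j-y_j)$. So, for all $j>i$,

$$-\zeta_j\le\frac{2\lambda\sigma G}{\mu w_j^2}\le\frac{2\kappa G}{Q^2}\,(-\zeta_i).$$

Since $a_j>0$ for $j>i$ and $\|a\|_1\le G$, we obtain

$$\langle a,\zeta\rangle\ge(-\zeta_i)\big(1-2\kappa G^2/Q^2\big)\ge0.$$

*Under $H_3$.* The points $z(x)$, $z(y)$ and $z^0$ are within $\ell_1$ distance $G$ of $z^*$, by regularity and Lemma 3.2(i). So $\|\zeta\|_1\le2G$, and $x$ and $y$ are within distance $\rho/2$ of $y^0$. As $g\ne0$, we have $\lambda<+\infty$ and

$$\eta:=\nabla h_k(x)-\nabla h_k(y)=\lambda g.$$

Put $u=x-y$. Then $\mu\|u\|^2\le\langle\eta,u\rangle$ and $\|\eta\|\le\kappa\mu\|u\|$. By (7), $\eta_i>0$ and

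$$\|\eta_{>i}\|\le(G/Q)\,\eta_i\le\mu\|u\|/2.$$

Splitting $\langle\eta,u\rangle$ into the blocks $<i$, $i$ and $>i$ gives

$$\|u\|\le2\kappa\big(\|u_{<i}\|+(u_i)_+\big).\tag{9}$$

The right side is at most $4\kappa Gw_i$. Hence $|\zeta_j|\le4\kappa G/Q=G^{-2}$ for $j>i$.

If $\zeta_i>0$, then $u_i<0$ and the right side of (9) is at most $4\kappa Gw_i/Q$. So $\zeta_i\le G^{-2}$ in any case. Therefore $\langle a,\zeta\rangle\ge-\|a\|_1G^{-2}\ge-1/G$, which is (8). □

We now define the *digits* and the *counter*:

$$r_j(z)=\pi(v_j(z))\ \ (j<d),\qquad r_d(z)=\big(\pi(v_d(z))\big)_-,\qquad C(z)=\sum_{j=1}^dB^{j-1}r_j(z).$$

**Proposition 3.5.** (Slow decrease of the counter) For every regular $k\le B^{d-1}$,

$$C(z^k)\ge6B^{d-1}-4k.$$

*Proof.* We use induction on $k$. We have $C(z^0)=TB^{d-1}\ge6B^{d-1}$. Let $k\ge1$.

If $v_j(z^k)\ge T$ for all $j<d$, then $C(z^k)\ge TB^{d-2}=6B^{d-1}$. Otherwise, let $i<d$ be the least index with $v_i(z^k)<T$. Proposition 3.4 and (1) give a gate of type $i$, with label $(m,n)$ and $m<k$, such that $A(z^k)\ge-1$.

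By convexity, $n-1\le v_i(z^k)<T$, so $n<N$. Thus $m$ is regular by Lemma 3.3(ii). By Lemma 3.2(iii), or by the definition of $z^0$ if $m=0$,

$$r_i(z^m)\le n+2,\qquad r_l(z^m)\le2\quad(l<i).\tag{10}$$

Apply (3) with $z=z^k$ and $z'=z^m$. Since $r_i(z^k)\ge v_i(z^k)$ and $r_j(z^m)-r_j(z^k)\le\Delta_j$, we get

$$r_i(z^k)\ge n-2+\sum_{j>i}B^{j-i}\big(r_j(z^m)-r_j(z^k)\big).$$

With (10), this becomes

$$\sum_{j\ge i}B^{j-1}r_j(z^k)\ge\sum_{j\ge i}B^{j-1}r_j(z^m)-4B^{i-1}.\tag{11}$$

If $i=1$, (11) says that $C(z^k)\ge C(z^m)-4$.

If $i\ge2$, the digits of index $l<i$ equal $T$ at $z^k$ and are at most $2$ at $z^m$. They contribute at least $(T-2)B^{i-2}\ge4B^{i-1}$ to $C(z^k)-C(z^m)$. This compensates the loss in (11), so $C(z^k)\ge C(z^m)$.

In both cases the induction hypothesis for $m$ completes the proof. □

**Theorem 3.6.** Let $d,B\ge2$ be integers. Put

$$\varepsilon=2^{-41dB}\ \text{ under }H_1,\qquad\varepsilon=(4\kappa)^{-d}\,2^{-54d^2B}\ \text{ under }H_2\text{ or }H_3.$$

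The function $F$ in (5) is convex and 1-Lipschitz, and its minimizer is within distance $\rho$ of $y^0$. With the oracle above, every run of (GEB) that satisfies the corresponding hypothesis obeys

$$F(y^k)-\min_XF>\rho\,\varepsilon\qquad\text{for all }k\le B^{d-1}.$$

*Proof.* Suppose that $k\le B^{d-1}$ and $\Phi(z^k)\le\Phi(z^*)+1$. Then $k$ is regular. By Lemma 3.2(i), $v_j(z^k)\le2$ for all $j$, and $|v_d(z^k)-1|\le1$. So $r_d(z^k)=0$ and

$$C(z^k)\le2\sum_{j<d}B^{j-1}<2B^{d-1}.$$

This contradicts Proposition 3.5. Hence

$$F(y^k)-\min_XF>\sigma=\frac{\rho}{4G^2Q^{d-1}}.$$

Under $H_1$ we have $4Q^{d-1}\le Q^d\le2^{5dB}$, so $\sigma\ge\rho\,2^{-41dB}$. Under $H_2$ or $H_3$ we have $4G^2\le Q$, so $\sigma\ge\rho\,Q^{-d}=\rho\,\varepsilon$. □

**Remark 3.7.** For each hypothesis, $F$ depends only on $d$, $B$, $y^0$, $\rho$ and $\kappa$, and not on the run. So the theorem also covers random rules and rules that know $F$ in advance. One oracle call costs $O(dB)$ arithmetic operations.

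## 4. ANALYSIS OF THE BUNDLE AND LEVEL ALGORITHMS

We now apply Theorem 3.6 to the classical methods, and then examine the role of $\kappa$.

The level method [12] uses full memory. It chooses a level $L_k\ge\min_X\varphi^k$ and takes for $y^k$ the projection of $y^{k-1}$ on $\{y\in X:\varphi^k(y)\le L_k\}$.

**Corollary 4.1.** Let $d\ge2$, $X=[-1,1]^d$, $y^0=0$ and $0<\varepsilon\le2^{-82d}$. There is a 1-Lipschitz convex function $F$, with an oracle, on which the level method needs more than

$$\Big\lfloor\frac{\log_2(1/\varepsilon)}{41\,d}\Big\rfloor^{d-1}$$

iterations to find a trial point with $F(y^k)-\min_XF\le\varepsilon$, for any choice of the levels. The same holds for the full-memory Euclidean proximal and trust-region methods centred at trial points, and for Kelley's method with any tie-breaking rule.

*Proof.* The level set is a nonempty polyhedron, so the level constraint has a Lagrange multiplier $\lambda_k\ge0$. The projection is therefore a step of (GEB) with centre $y^{k-1}$. Likewise, a trust-region constraint of positive radius has a multiplier, which plays the role of $\lambda_k^{-1}$. Kelley's method is the case $\lambda_k=+\infty$.

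In each case $H_1$ holds with $\rho=1$. Apply Theorem 3.6 with $B=\lfloor\log_2(1/\varepsilon)/(41d)\rfloor$. □

**Remark 4.2.** Take $\varepsilon=2^{-82d}$. The variation of $F$ on $X$ is at most $2\sqrt d\le2^d$, so the relative error still exceeds $2^{-83d}$ after $2^{d-1}$ iterations. The empirical law predicts this accuracy within $58d^2$ iterations.

Also $2^{d-1}=\frac12\varepsilon^{-1/82}$, while [12] gives the upper bound $O(d\,\varepsilon^{-2})$ on this cube for the standard levels. So the worst-case cost of the level method is $\varepsilon^{-\Theta(1)}$ already in a dimension of order $\log(1/\varepsilon)$. The upper bound also shows that any exponential example must use an exponentially small $\varepsilon$.

We turn to the algorithms of [7], with the full cutting-plane model ($E_1$ in [7]) initialized by the cut at the starting point.

**Corollary 4.3.** Fix $d\ge2$. In each case below there is $\beta>0$ such that, for all small $\varepsilon$, some 1-Lipschitz convex function, with an oracle and with its minimizer within distance $1$ of $y^0$, requires more than $\beta\log^{d-1}(1/\varepsilon)$ oracle calls to reach error $\varepsilon$. This holds for any step sizes and any parameters of the test.

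(i) Algorithm 2 of [7], which uses the descent test, with a kernel and a starting point as in Example 2.4.

(ii) Algorithm 3 of [7], which uses the absolute error test, with the Euclidean kernel on $R^d$, or with a kernel and a starting point of Example 2.3.

*Proof.* By Lemma 2.2, the decrease predicted by the model is nonnegative. So the descent test never increases the value at the centre, and $H_3$ holds in case (i). In case (ii), $H_1$ or $H_2$ holds. We may take $\rho\le1$. Apply Theorem 3.6 with the largest $B$ for which its error bound is at least $\varepsilon$. This $B$ is of order $\log(1/\varepsilon)$. □

**Corollary 4.4.** Consider a method of type (GEB) on the unit ball, started at $0$, whose runs for target error $\varepsilon$ satisfy $H_3$ with $\rho=1$ and $\kappa=\kappa(d,\varepsilon)$. Suppose that, for a fixed $p$, it reaches error $\varepsilon$ in $O\big((d\log(1/\varepsilon))^p\big)$ iterations, for every 1-Lipschitz convex function and every oracle. Then for each $d\ge p+2$,

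$$\kappa(d,\varepsilon)>\varepsilon^{-1/(2d)}\qquad\text{for all small }\varepsilon.$$

*Proof.* Suppose that the inequality fails along a sequence $\varepsilon\to0$. Along it, Theorem 3.6 applies with

$$B=\Big\lfloor\frac{\frac12\log_2(1/\varepsilon)-2d}{54d^2}\Big\rfloor.$$

The method then needs more than $B^{d-1}$ iterations, which is impossible since $d-1>p$. □

Under $H_3$, a polynomial method must therefore let its condition numbers grow like a power of $1/\varepsilon$. We now show that such growth is enough. The algorithm below imitates the centre of gravity method by steps of (GEB). Let $X$ be compact with nonempty interior, scaled to have diameter at most $1$. Write $\varphi$ for the current full model and $U$ for the best value found.

**Algorithm 2: A variable-kernel version of (GEB)**

1. Input: $y^0\in X$ and $\delta\in(0,1)$. Call the oracle at $y^0$.
2. Let $K=\{y\in X:\varphi(y)<U-2\delta\}$. If $K=\emptyset$, stop. Otherwise let $\bar y$ be the centroid of $K$, and let $x$ be a best trial point.
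3. While $\varphi(\bar y)<U-2\delta$:
   - choose $\tau$ minimizing $\psi(t):=\varphi(x+t(\bar y-x))+\delta t$ on $[0,1]$;
   - call the oracle at $y=x+\tau(\bar y-x)$, and update $\varphi$ and $U$.
4. Go to step 2.

**Theorem 4.5.** Let $F$ be convex and 1-Lipschitz on $R^d$, let $\varepsilon\in(0,1)$, and put $\delta=\varepsilon/3$.

(i) Algorithm 2 is a full-memory run of (GEB) with $F(x^k)\le F(y^0)$ and with quadratic kernels of condition number at most $36\,\varepsilon^{-2}$.

(ii) It reaches $U\le\min_XF+\varepsilon$ within $\big(1+3d\ln(3/\varepsilon)\big)\big(2+\log_2(3/\varepsilon)\big)$ iterations.

*Proof.* (i) In step 3 we have $\psi(1)<U-\delta<F(x)=\psi(0)$, so $\tau>0$. The left derivative of $\psi$ at $\tau$ is nonpositive. Hence some $g\in\partial\varphi(y)$ satisfies $\langle g,x-\bar y\rangle\ge\delta$.

Let $\hat g$ and $\hat u$ be the unit vectors along $g$ and $x-y$. Then $\gamma:=\langle\hat g,\hat u\rangle\ge\delta$. The matrix $I-\hat u\hat u^T+\hat g\hat g^T$ maps $\hat u$ to $\gamma\hat g$. Its eigenvalues lie between $1-\sqrt{1-\gamma^2}$ and $1+\sqrt{1-\gamma^2}$, so its condition number is at most $4/\delta^2$.

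A positive multiple $H$ of this matrix satisfies $g+H(y-x)=0$. Thus $y$ is the step of (GEB) with centre $x$, kernel $\frac12\langle H\cdot,\cdot\rangle$ and $\lambda=1$.

(ii) Consider one execution of step 3, and put $f(t)=F(x+t(\bar y-x))+\delta t$. Suppose that its $r$-th call, made at $\tau_r$, does not end the loop. Let $\psi_r$ be the updated function $\psi$, let $-m_r$ be the slope of the new cut of $f$, and put $\theta_r=f(\tau_r)-\min_{[0,1]}\psi_r$.

Since $\psi_r(1)<f(\tau_r)-\delta$, we have $\theta_r>\delta$ and $\delta<m_r\le1$. Evaluating the new cut at $\tau_{r+1}$ gives

$$\theta_r\le m_r(\tau_{r+1}-\tau_r)\le1.$$

If the next call does not end the loop either, convexity gives $f(\tau_r)\ge f(\tau_{r+1})+m_{r+1}(\tau_{r+1}-\tau_r)$. As $\psi_r\le\psi_{r+1}$, we deduce

$$\frac{\theta_{r+1}}{\theta_r}+\frac{m_{r+1}}{m_r}\le1,\qquad\text{hence}\qquad\theta_{r+1}m_{r+1}\le\frac{\theta_rm_r}4.$$

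This is Radzik's argument for Newton's method [17]. Since $\delta^2<\theta_rm_r\le1$, the loop makes at most $2+\log_2(1/\delta)$ calls.

After the loop, the new set $K$ is a convex subset of the old one and does not contain $\bar y$. Grünbaum's theorem [5] states that a half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume. So each round multiplies $\operatorname{vol}K$ by at most $1-1/e$.

Let $x^*$ solve $(P)$. As long as $U>F(x^*)+3\delta$, the set $K$ contains $x^*+\delta(X-x^*)$, whose volume is $\delta^d\operatorname{vol}X$. This is impossible after more than $3d\ln(1/\delta)$ rounds. □

## 5. CONCLUSION

Stabilization alone does not remove the exponential worst case of the cutting-plane method.

(i) Under each of $H_1$, $H_2$ and $H_3$, with $\kappa$ bounded, no rule for the centres, steps and kernels makes (GEB) polynomial in $d$ and $\log(1/\varepsilon)$. This includes the level method and the full-memory entropic bundle algorithms of Corollary 4.3.

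(ii) On a compact set, the same scheme becomes polynomial when the condition number of the kernels may be of order $\varepsilon^{-2}$. Under $H_3$, some power of $1/\varepsilon$ is necessary, with an exponent that may depend on $d$.

The lower bound does not cover methods that replace cuts by aggregates, discard the first cut, or use averaged points as centres or trial points. For nonseparable kernels it requires centres no worse than the starting point.
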